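\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of a Corrected Stability Criterion for Networked Control Systems with Time-Varying Packet Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The small gain criterion of Steinberger and Horn is revisited. It concerns nominally stable linear loops whose packet delays vary by at most $N$ samples. One weighted Cauchy--Schwarz inequality replaces the study of worst case delay patterns, and no acausal subsystem is needed. For numbered packets, the criterion is proved in full, after a sign in the formula for the optimal nominal delay is corrected. For unnumbered packets, it is proved for $N=1,2$ and shown to be incorrect as stated for $3\le N\le50$: the tabulated gains are too small, and for $N=3$ an unstable loop passes the test. The correct optimal gain for $N=3$ is $3$. For every $N$, the gain is at most $\sqrt{7/6}\,N$ if the largest packet delay is taken as the nominal one.
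\end{abstract}

\section{Introduction}

The stability of a loop that is closed over a network depends on the packet delays and on how the receiver treats packets that arrive out of order. Steinberger and Horn \cite[Theorem~2]{SH} account for both in a single frequency domain test, which builds on their papers \cite{SH1,SH2}. The test needs the $\ell_2$ gain of the error caused by the network. This gain is given by a formula for numbered packets, and by a table for unnumbered packets with delay variation $N\le50$.

The proof in \cite{SH}, the only one known to us, has two ingredients. One is a small gain theorem for acausal subsystems, adapted from \cite{UI}. The other is the evaluation of four families of delay patterns for truncated constant inputs, supported by numerical enumeration. Particular inputs and patterns bound a gain from below, whereas the test requires a bound from above.

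Upper bounds are known for related delay operators. Kao and Lincoln \cite{KL} express the delay error through the increments of the signal. Fridman and Shaked \cite{FS} use a nonzero nominal delay and a Cauchy--Schwarz estimate for delays that grow no faster than time. Our argument for numbered packets is their idea applied to the packet index. The structure of a hold mechanism is exploited in continuous time in \cite{Mirkin,CKF}. The weighted inequality used below is Schur's test \cite{Schur}. The protocols, the form of the test and the choice of the largest delay as the nominal one come from \cite{SH,SH1,SH2}. This paper contributes the following.
\begin{enumerate}
\item[(a)] A short, self-contained proof of the criterion is given for numbered packets (with one sign corrected) and for unnumbered packets with $N\le2$.
\item[(b)] The theorem cannot be proved as stated for the other rows of the table. Each of them underestimates the gain, and for $N=3$ the stability conclusion itself fails.
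\item[(c)] The proof in (a) supplies valid replacements: the exact optimum for $N=3$ and, for all $N$, a bound within $8.1\,\%$ of the gain when the largest delay is the nominal one.
\end{enumerate}
Two questions on unnumbered packets are not settled here: the exact optimum for $N\ge4$, and whether the tabulated numbers for $4\le N\le50$ imply stability for some other reason.

\emph{Notation:} A real sequence $(y_k)$ is abbreviated as $y$, and $\|y\|$ is its 2-norm. Signals vanish for $k<0$ unless stated otherwise. The 2-norm of the samples with $k\le T$ is $\|y\|_T$. The largest magnitude of a transfer function $G(z)$ on the unit circle is $\|G\|_\infty$.

\section{Problem Statement}

A scalar plant $P(z)=\hat P(z)z^{-\hat d}$, with $\hat P$ proper and $\hat d\ge0$, has input $u$ and output $y$. The output is sent over a network, and the receiver delivers a sequence $n$. The controller is linear and causal, and it acts as $u=-R(z)n$ if the external input $r$ is zero.

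\begin{assumption}[Packet delays]\label{as:delay}
Packet $j$ carries $y_j$ and arrives once, at time $j+\tau_j$. The integers $\tau_j$ satisfy $0\le\underline\tau\le\tau_j\le\bar\tau$, where $N=\bar\tau-\underline\tau\ge1$.
\end{assumption}

Let $s(k)$ be the index of the packet in use at time $k$, so that $n_k=y_{s(k)}$. The two protocols are named as in \cite{SH}.

Protocol $\mathcal P_1$ (numbered packets): $s(k)$ is the largest index that has arrived up to time $k$.

Protocol $\mathcal P_3$ (unnumbered packets): if packets arrive at time $k$, then $s(k)$ is the index of an arbitrary one of them. Otherwise $s(k)=s(k-1)$.

The controller is designed for a constant network delay $\underline\tau+A$ with an integer $A\ge0$. In \cite{SH}, $N$ and $A$ are written as $\hat\tau_N$ and $\tau_A$. The design requirement is made explicit as follows.

\begin{assumption}[Nominal design]\label{as:nom}
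The nominal loop, in which $n_k=y_{k-\underline\tau-A}$, is well posed and internally stable.
\end{assumption}

Moving the constant delay $\underline\tau$ from the network into $\hat d$ does not change $n$. Hence $\underline\tau=0$ and $0\le\tau_j\le N$ from now on. The receiver delivers zero until the first arrival. This is modeled by packets $j<0$ with value zero and delay zero.

The aim is a stability test that is valid for all delays and selections, together with the best choice of $A$ for that test.

\section{Stability Criterion}

The increments of the output and the network error are
\begin{equation}
v_k=y_k-y_{k-1},\qquad w_k=y_{s(k)}-y_{k-A}.
\end{equation}
Telescoping gives
\begin{equation}\label{eq:w}
w_k=\pm\sum_{i\in I_k}v_i ,
\end{equation}
where $I_k$ consists of the integers $i$ with
\begin{equation}\label{eq:I}
k-A<i\le s(k)\quad\text{or}\quad s(k)<i\le k-A .
\end{equation}
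An instant $k$ is called \emph{early} if $s(k)>k-A$ and \emph{late} if $s(k)<k-A$. At all other instants, $I_k$ is empty. The map $v\mapsto w$ is causal because $s(k)\le k$. It differs from the acausal uncertainty in \cite{SH} only by a shift of $v$ by $A$ samples, so both have the same gain.

\begin{definition}[Gain of the network error]
For $\nu\in\{1,3\}$, $\gamma_\nu(N,A)$ is the supremum of $\|w\|/\|v\|$ over all nonzero $v\in\ell_2$ and all delays and selections allowed by $\mathcal P_\nu$.
\end{definition}

\begin{definition}[Finite gain $\ell_2$ stability]
The loop is finite gain $\ell_2$ stable if it has a unique solution for each $r\in\ell_2$ and $\|u\|+\|y\|\le c\|r\|+b$. The constants do not depend on $r$, the delays or the selections; $b$ may depend on the initial state.
\end{definition}

Both protocols are treated with the following classical estimate.

\begin{lemma}[Schur test]\label{le:schur}
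Let $\varphi_i>0$, $i\in\mathbb Z$, be weights, and put $\varphi(I)=\sum_{i\in I}\varphi_i$. If $\alpha>0$ and
\begin{equation}\label{eq:schur}
\sum_{k:\,i\in I_k}\varphi(I_k)\le\alpha^2\varphi_i\quad\text{for all } i,
\end{equation}
then $\|w\|\le\alpha\|v\|$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:w} and the Cauchy--Schwarz inequality, $w_k^2\le\varphi(I_k)\sum_{i\in I_k}v_i^2/\varphi_i$. Sum over $k$ and use \eqref{eq:schur}.
\end{IEEEproof}

As in \cite{SH}, the nominal loop enters the test through
\begin{equation}
M(z)=\frac{-R(z)P(z)z^{-A}}{1+R(z)P(z)z^{-A}}\,\frac{z-1}{z}.
\end{equation}

\begin{theorem}[Stability criterion]\label{th:main}
Let Assumptions~\ref{as:delay} and~\ref{as:nom} hold. The loop with protocol $\mathcal P_\nu$ is finite gain $\ell_2$ stable if
\begin{equation}\label{eq:test}
\|M\|_\infty\,\gamma_\nu(N,A)<1 .
\end{equation}
The gains have the following properties.
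\begin{enumerate}
\item[(a)] For $\mathcal P_1$ and every $A\ge0$,
\begin{equation}
\gamma_1(N,A)=\max\{A,N-A\}.
\end{equation}
This is minimal for $A=\lfloor N/2\rfloor$ and $A=\lceil N/2\rceil$.
\item[(b)] For $\mathcal P_3$ and $A=N$,
\begin{equation}\label{eq:P3}
N\le\gamma_3(N,N)\le\sqrt{7/6}\,N .
\end{equation}
If $N\le3$, then $\gamma_3(N,N)=N=\min_A\gamma_3(N,A)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
Part (a) is \cite[Theorem~2(a)]{SH}, except that $(\bar\tau+\underline\tau)/2$ is printed there instead of $N/2=(\bar\tau-\underline\tau)/2$. The two agree if the original lower delay bound is zero. Stability follows for the printed choice too, since every $A$ is covered. Minimality requires the minus sign in general.
\end{remark}

For $\mathcal P_3$, \cite[Theorem~2(b)]{SH} takes an optimal delay $\tau_A^*$ and its gain $\alpha^*$ from Table~I of that paper. The rows $N=1,2$ read $\tau_A^*=\alpha^*=N$, so they are proved by part (b). The row $N=3$ reads $\tau_A^*=2$, $\alpha^*=2.7839$. All rows with $3\le N\le50$ satisfy
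\begin{equation}\label{eq:rows}
\tfrac23N\le\tau_A^*\le\tfrac{11}{12}N,\qquad\alpha^*<0.93\,N .
\end{equation}
The next result shows that these rows have to be changed.

\begin{theorem}[Failure of the tabulated gains]\label{th:false}
Consider protocol $\mathcal P_3$.
\begin{enumerate}
\item[(a)] If $\frac23N\le A\le\frac{11}{12}N$, then $\gamma_3(N,A)>0.93\,N$. By \eqref{eq:rows}, $\gamma_3(N,\tau_A^*)>\alpha^*$ for all $3\le N\le50$.
\item[(b)] For $N=3$ and $A=2$, some loop satisfies Assumptions~\ref{as:delay} and~\ref{as:nom} and $2.7839\,\|M\|_\infty<1$, but is not finite gain $\ell_2$ stable.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:false} for (a) and Section~\ref{sec:ex} for (b).
\end{IEEEproof}

\begin{remark}
The Smith predictor example in \cite{SH} is reported to pass the test for $\mathcal P_3$ and $N=3$ also with $A=3$ and gain $3$. Theorem~\ref{th:main}(b) justifies that test, so the delay bound reported for the example is not affected.
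\end{remark}

\section{Counterexample}\label{sec:ex}

Let $N=3$, $A=2$ and $u=r-n$, so that $R=1$. Let $\rho>0$ satisfy $\rho^4=\rho^2+1$, and put $\lambda=\rho^2+\rho=2.890\ldots$ The plant is
\begin{equation}
P=\frac{-Q}{1+z^{-2}Q},\qquad Q(z)=\frac1{2\lambda}\sum_{i=2}^{7}z^{-i}.
\end{equation}
The nominal loop is internally stable, because
\[
\frac1{1+Pz^{-2}}=1+z^{-2}Q,\qquad\frac P{1+Pz^{-2}}=-Q
\]
are polynomials in $z^{-1}$. The networked loop is described by $y=Q(w-r)$. Moreover, $M=z^{-4}(1-z^{-6})/(2\lambda)$, so $\|M\|_\infty=1/\lambda$ and $2.7839\,\|M\|_\infty<0.97$.

Let the delays $(\tau_0,\dots,\tau_5)=(3,0,0,0,3,3)$ repeat with period six. No packet arrives at $k\equiv4,5,6\pmod 6$, and $\mathcal P_3$ permits
\[
\big(s(1),\dots,s(6)\big)=(1,2,0,0,0,0),\quad s(k+6)=s(k)+6 .
\]
First extend this pattern to all $k\in\mathbb Z$. Define two-sided sequences by $v^\circ_{k+6}=-v^\circ_k$,
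\[
(v^\circ_0,\dots,v^\circ_5)=\big(\rho^{-1},\,1,\,\rho,\,\rho^{-2},\,\rho^{-1},\,-\lambda^{-1}\big),
\]
and $y^\circ_k=\frac12\sum_{i=0}^5v^\circ_{k-i}$. Then $y^\circ_k-y^\circ_{k-1}=v^\circ_k$, and \eqref{eq:w} yields the errors
\begin{align*}
w^\circ_1&=\rho^{-1}+1=\lambda\rho^{-2},\\
w^\circ_2&=-w^\circ_4=1+\rho=\lambda\rho^{-1},\qquad w^\circ_3=-1,\\
w^\circ_5&=-(1+\rho+\rho^{-2})=-\lambda,\\
w^\circ_6&=-(\lambda+\rho^{-1})=-\lambda\rho .
\end{align*}
Thus $w^\circ_k=\lambda v^\circ_{k+2}$ for all $k$, which gives $Qw^\circ=y^\circ$.

This oscillation can be started from rest. Let $e_k=w^\circ_k$ for $k\ge0$ and $e_k=0$ otherwise. Put $y=Qe$, let $w$ be the network error of $y$, and put $r=w-e$. Then $y$ is the response of the loop to $r$. One has $y_k=y^\circ_k$ for $k\ge7$. Since $s(k)\ge k-6$, it follows that $w_k=w^\circ_k$ and $r_k=0$ for $k\ge13$. Hence $r\in\ell_2$ and $y\notin\ell_2$, which proves Theorem~\ref{th:false}(b).

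\section{Conclusion}

The network error is a sum of output increments over an interval, so its gain can be bounded by counting how often each increment is used. Plain counting gives the exact gain for numbered packets. For unnumbered packets, weighted counting gives the optimum for $N\le3$ and the bound \eqref{eq:P3} for all $N$. The gains tabulated in \cite{SH} for $N\ge3$ are too small for use in a small gain argument. The optimal delay for unnumbered packets with $N\ge4$ remains to be determined.

\appendices
\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Both protocols allow the constant delays $0$ and $N$. Let $v$ consist of $L$ consecutive ones. Then $|w_k|$ equals $A$ or $|N-A|$, respectively, at $L-O(1)$ instants. Letting $L\to\infty$ gives
\begin{equation}\label{eq:low}
\gamma_\nu(N,A)\ge\max\{A,N-A\}\ge1 .
\end{equation}

Now assume \eqref{eq:test} and write $\gamma=\gamma_\nu(N,A)$. Since $n_k=y_{k-A}+w_k$, the networked loop is the nominal loop with the additional input $w$. Therefore
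\[
y=Qw+f,\qquad Q=\frac{-RP}{1+RPz^{-A}},
\]
where $f\in\ell_2$ is the nominal response to $r$ and the initial state. The transfer function $(1-z^{-1})Q=z^AM$ from $w$ to $v$ is causal and stable, with gain $\|M\|_\infty$. Its direct feedthrough has modulus at most $\|M\|_\infty<1$, and that of \eqref{eq:w} is $0$ or $\pm1$. The loop equations thus have a unique solution at each step. By causality,
\[
\|w\|_T\le\gamma\|v\|_T\le\gamma\|M\|_\infty\|w\|_T+2\gamma\|f\|
\]
for all $T$. Hence $\|w\|\le2\gamma\|f\|/(1-\gamma\|M\|_\infty)$. The signals $u$ and $y$ are responses of the stable nominal loop to $r$ and $w$, so stability follows. It remains to bound the gains.

\subsection{Protocol $\mathcal P_1$}

Put $\alpha=\max\{A,N-A\}$. The index $s(k)$ is nondecreasing and $k-N\le s(k)\le k$. In particular, $|I_k|\le\alpha$.

Fix $i$. By \eqref{eq:I}, an early $k$ with $i\in I_k$ satisfies $i\le k<i+A$, and a late $k'$ with $i\in I_{k'}$ satisfies $i+A\le k'<i+N$. The two cannot both exist, as this would give $k<k'$ and $s(k')<i\le s(k)$. So $i$ lies in $I_k$ for at most $\alpha$ instants $k$. Lemma~\ref{le:schur} with $\varphi\equiv1$ gives $\gamma_1\le\alpha$. Together with \eqref{eq:low}, this proves (a).

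\subsection{Protocol $\mathcal P_3$}

\subsubsection{Counting}
Let $A=N$. A selected packet $j$ is in use from its arrival at $t=j+\tau_j$ until just before the next arrival. Packet $t+1$ arrives at one of the times $t+1,\dots,t+N+1$, so packet $j$ is not used after $t+N$. If its last use is at time $j+N+h$ with $h\ge1$, call $\{j,\dots,j+h\}$ a \emph{block}. Then
\begin{equation}\label{eq:block}
1\le h\le\tau_j\le N,\qquad s(j+N+l)=j\quad(0\le l\le h).
\end{equation}
Consequently, blocks are disjoint, and $k$ is not early if $k-N$ lies in a block. Three facts follow.
\begin{enumerate}
\item[(i)] The late instants are the instants $k=j+N+l$, $1\le l\le h$, that arise from the blocks. They have $I_k=\{j+1,\dots,j+l\}$.
\item[(ii)] For early $k$, the set $I_k=\{k-N+1,\dots,s(k)\}$ has at most $N$ elements. As $k-N$ lies in no block, $I_k$ consists of points outside the blocks, whole blocks, and at most one initial part of a block.
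\item[(iii)] An index $i$ lies in $I_k$ for at most $N$ early instants, since this requires $i\le k<i+N$. For the first point $i=j$ of a block, at most $N-1$ remain, because $\tau_j\ge1$ gives $s(j)<j$ and excludes $k=j$. For $i=j+m$ with $1\le m\le h$, at most $N-m$ remain, because $j+N,\dots,j+N+m-1$ are not early.
\end{enumerate}

Give weight $1$ to the points outside the blocks. On a block, write $\varphi_{j+m}=p_m$ and $q_l=p_1+\dots+p_l$. Suppose that $\varphi(I_k)\le\beta$ for all early $k$. By (i) and (iii), condition \eqref{eq:schur} holds with $\alpha^2=N\beta$ if every block satisfies $p_0\ge1-1/N$ and
\begin{equation}\label{eq:cond}
(N-m)\beta+\sum_{l=m}^hq_l\le N\beta\,p_m\qquad(1\le m\le h).
\end{equation}

\subsubsection{Weights for all $N$}
Take $\beta=7N/6$, $p_0=1$ and, for $m\ge1$,
\[
p_m=1-\frac mN+\frac{h+1}{2N},\quad\text{so that}\quad q_l=l+\frac{l(h-l)}{2N}.
\]
The weight of a whole block equals its number of points. The weight of an initial part exceeds its number of points by at most $h^2/(8N)\le N/8$. By (ii), $\varphi(I_k)\le9N/8\le\beta$ for early $k$. Condition \eqref{eq:cond} reduces to $\sum_{l=m}^hq_l\le\beta(h+1)/2$, which holds because
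\[
\sum_{l=1}^hq_l=\frac{h(h+1)}2\Big(1+\frac{h-1}{6N}\Big)\le\frac{7N}6\cdot\frac{h+1}2 .
\]
Hence $\gamma_3(N,N)^2\le7N^2/6$. With \eqref{eq:low}, this is \eqref{eq:P3}.

\subsubsection{Weights for $N\le3$}
Take $\beta=N$, and use the first $h+1$ of the weights listed below. In each row, $p_0\ge1-1/N$ and $p_0+\dots+p_m\le m+1$ for all $m$. So (ii) gives $\varphi(I_k)\le N$ for early $k$. The left side of \eqref{eq:cond} is largest for $h=N$, and both sides are listed for this case and $m=1,\dots,N$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
N&p_0,\dots,p_N&\text{left side}&\text{right side}\\\hline
1&1,\ 1&1&1\\
2&\frac12,\ \frac32,\ \frac12&\frac{11}2,\ 2&6,\ 2\\
3&\frac23,\ \frac43,\ \frac67,\ \frac27&12,\ \frac{23}3,\ \frac{52}{21}&12,\ \frac{54}7,\ \frac{18}7
\end{array}
\]
Thus \eqref{eq:cond} holds, and $\gamma_3(N,N)=N$.

\subsubsection{Optimality for $N\le3$}
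By \eqref{eq:low}, only $0<A<N$ could give a gain below $N$. Count time from an instant at least $N$ steps after the start. Let packet $0$ and all packets $j>N$ have delay $N$, let the others have delay zero, and select packet $0$ at time $N$. Then
\begin{equation}\label{eq:pattern}
s(k)=\begin{cases}k,&1\le k<N,\\0,&N\le k\le2N.\end{cases}
\end{equation}
Take $v_1=\dots=v_N=1$ and $v_i=0$ otherwise. For $(N,A)=(2,1)$, $(3,1)$ and $(3,2)$, the sum $\sum_{k=1}^{2N}w_k^2$ equals $10$, $33$ and $28$, respectively. Each value exceeds $N^2\|v\|^2=N^3$. This completes the proof of (b).

\section{Proof of Theorem~\ref{th:false}(a)}\label{app:false}

Use pattern \eqref{eq:pattern} and the $2N-1$ instants $K=\{1,\dots,2N\}\setminus\{N\}$. Let $v_i$ be the number of $k\in K$ with $i\in I_k$. Then $\sum_{k\in K}|w_k|=\|v\|^2$ by \eqref{eq:w}, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dual}
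\gamma_3(N,A)^2\ge\frac{\|w\|^2}{\|v\|^2}\ge\frac{\|v\|^2}{2N-1}.
\end{equation}
For $k\in K$, the set $I_k$ is $\{k-A+1,\dots,k\}$ if $k<N$ and $\{1,\dots,k-A\}$ if $k>N$. The values $v_{2-A},\dots,v_N$ are therefore $1,\dots,A-1$, followed by $N-A$ copies of $N+A$, followed by the $A$ numbers $N+A-1,N+A-3,\dots,N-A+1$. Adding their squares yields
\begin{align*}
\|v\|^2&\ge\frac{(A-1)A(2A-1)}6+(N-A)(N+A)^2\\
&\quad+AN^2+\frac{A(A^2-1)}3\\
&=N^3F(A/N)-\frac{A^2}2-\frac A6,
\end{align*}
where $F(x)=1+2x-x^2-x^3/3$. This function is concave on $[\frac23,\frac{11}{12}]$. Its values $\frac{145}{81}$ and $\frac{9001}{5184}$ at the endpoints both exceed $1.73$. Hence
\[
\|v\|^2>1.73\,N^3-\tfrac23N^2>0.865\,N^2(2N-1).
\]
Since $0.865>0.93^2$, the claim follows from \eqref{eq:dual}.

\end{document}
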